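# A short proof of the oracle property of prior group bridge via three deterministic comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior group bridge is a penalized likelihood method for generalized linear models in which some groups of predictors are known to be important. Li, Mei and Jiang showed that it discards the irrelevant groups with probability tending to one, and they found the limiting distribution of the remaining coefficients. We give a short, self-contained proof of this theorem. The rescaled objective function depends on the responses only through the score, so we treat the score as a free parameter and study a nonrandom minimization problem. Comparing a minimizer with three other points then gives the rate of convergence, the exact zeros, and the limit. No stochastic Taylor expansion, Karush-Kuhn-Tucker condition, or argmin theorem is needed. The proof also works under a weaker condition on the information matrix.

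**Keywords and phrases:** Convexity, Generalized linear model, Group bridge, Oracle property, Selection consistency.

## 1. INTRODUCTION

Predictors in a regression often form groups, such as the genetic markers in one gene, and earlier studies may have shown that certain groups matter. The group bridge penalty of Huang et al. [5] selects both groups and variables, but it cannot use such knowledge. Li, Mei and Jiang [11] therefore introduced prior group bridge, which places a squared lasso penalty on the known groups and the group bridge penalty on the others. Their main result [11, Theorem 7] gives the group selection consistency and the limiting distribution of the estimator.

The difficulty in such results is that the bridge penalty is not convex. The closest existing proofs deal with it in two ways. The first way, which follows Knight and Fu [10], establishes a rate of convergence and then takes a weak limit of random objective functions; see also [5, 8, 12]. The proof in [11] is of this kind. It uses one stochastic expansion for the rate and a second one, together with the Karush-Kuhn-Tucker (KKT) conditions, for the zeros. It refers to Jiang, He and Zhang [6] for the limits of the score and the loss, and it ends with the argmin theorem of Kim and Pollard [7]. For coordinatewise penalties, Kinoshita and Yoshida [9] avoid the KKT conditions. However, they assume a bounded parameter space and a large deviation inequality, and they use a second rate for the null coefficients and weak convergence in a function space.

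The second way approximates the estimator by a function of the score. Umezu et al. [13] do this for coordinatewise penalties in generalized linear models with bounded covariates. Their proof needs a consistency lemma, a separate rate argument, and a nonconvex extension of a probability inequality of Hjort and Pollard [4].

We reach an approximation of the second kind without analyzing any random function. In a canonical model, the difference between the rescaled loss and its quadratic approximation does not involve the responses. It therefore suffices to fix the value of the score and compare a minimizer with three points: the true parameter, the minimizer with one group deleted, and the minimizer of the limiting objective function. The only probabilistic task left is the asymptotic normality of the score, and it follows from a limit that the comparisons already use.

The individual devices are known, and our contribution is the short argument that they form together. The use of convexity along rays in the first comparison and of curvature in the third follows Hjort and Pollard [4]. The linear lower bound for the penalty is used in [5, 11]. The second comparison is a deterministic, groupwise form of the one in [9, Theorem 2], and is related to the lower bounds on nonzero coefficients of Chen, Xu and Ye [1]. The treatment of the score by its moment generating function comes from Fahrmeir and Kaufmann [3]. All of these steps are proved below.

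Section 2 defines the estimator and states the theorem. Section 3 reduces the theorem to a deterministic statement, and Section 4 discusses the argument. The proofs are in the Appendix.

## 2. PRIOR GROUP BRIDGE

### 2.1 Definition

Let $\mathbf X_1,\dots,\mathbf X_n\in\mathbb R^d$ be the covariates, and write $\mathbf W_i=(1,\mathbf X_i^\top)^\top$ and $\boldsymbol\alpha=(\beta_0,\boldsymbol\beta^\top)^\top$. Vectors in $\mathbb R^{d+1}$ are indexed by $0,\dots,d$, and a superscript $\circ$ marks a true value. Given the covariates, the responses $Y_i$ are independent with densities

$$\exp\{y\theta_i-b(\theta_i)\},\qquad \theta_i=\mathbf W_i^\top\boldsymbol\alpha^\circ, \tag{1}$$

with respect to a fixed measure, where $b$ is twice continuously differentiable and $b''>0$. Throughout, $\|\cdot\|$ denotes the $L_1$ norm, so that $|\mathbf u^\top\mathbf z|\le\|\mathbf u\|\|\mathbf z\|$.

The groups $A_1,\dots,A_J$ partition $\{1,\dots,d\}$. Those with $j\in\mathcal J_1$ are prior-informative, and $\mathcal J_2$ indexes the rest. Given weights $c_j>0$, an exponent $0<\gamma<1$, and tuning parameters $\lambda_1,\lambda_2>0$, set

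$$(\mu_j,q_j)=\begin{cases}(\lambda_1c_j,\,2),& j\in\mathcal J_1,\\ (\lambda_2c_j,\,\gamma),& j\in\mathcal J_2.\end{cases}$$

The prior group bridge estimator $\hat{\boldsymbol\alpha}$ is any measurable choice of a global minimizer of

$$\ell(\boldsymbol\alpha)=\sum_{i=1}^n\{b(\mathbf W_i^\top\boldsymbol\alpha)-Y_i\mathbf W_i^\top\boldsymbol\alpha\}+\sum_{j=1}^J\mu_j\|\boldsymbol\beta_{A_j}\|^{q_j}. \tag{2}$$

It is defined arbitrarily when no minimizer exists. As in [11], the tuning parameters vary with $n$, while $d$, the groups, $c_j$, $\gamma$, and $\boldsymbol\alpha^\circ$ are fixed.

### 2.2 Asymptotic properties

Put $s_j=\|\boldsymbol\beta^\circ_{A_j}\|$. Let $B_1$ be the union of the relevant groups, those with $s_j>0$, and let $B_2$ be the union of the others. The information matrix is

$$\boldsymbol\Sigma(\boldsymbol\alpha)=\sum_{i=1}^n b''(\mathbf W_i^\top\boldsymbol\alpha)\mathbf W_i\mathbf W_i^\top .$$

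We use the following conditions.

- **(C1)** $A_j\subseteq B_1$ for every $j\in\mathcal J_1$.
- **(C2)** $n^{-1/2}\lambda_1\to\lambda_1^*<\infty$, $n^{-1/2}\lambda_2\to\lambda_2^*<\infty$, and $n^{-\gamma/2}\lambda_2\to\infty$.
- **(C3)** $\boldsymbol\Sigma(\boldsymbol\alpha^\circ+\mathbf u/\sqrt n)/n\to\boldsymbol\Sigma^*$ uniformly for $\mathbf u$ in each bounded set, where $\boldsymbol\Sigma^*$ is a fixed positive definite matrix.

The covariates may be fixed or random. If they are random, (C3) is required only in probability.

To describe the limit, let $\mu_j^*=\lim\mu_j/\sqrt n$ and define

$$D_j(\mathbf u)=\sum_{k\in A_j}\{u_k\operatorname{sign}(\beta_k^\circ)I(\beta_k^\circ\ne0)+|u_k|I(\beta_k^\circ=0)\},$$

$$K(\mathbf u)=\tfrac12\mathbf u^\top\boldsymbol\Sigma^*\mathbf u,\qquad G(\mathbf u)=\sum_{j:s_j>0}\mu_j^*q_js_j^{q_j-1}D_j(\mathbf u).$$

On the subspace $H=\{\mathbf u\in\mathbb R^{d+1}:\mathbf u_{B_2}=\mathbf 0\}$, put

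$$V_{\mathbf z}(\mathbf u)=-\mathbf u^\top\mathbf z+K(\mathbf u)+G(\mathbf u),\qquad T(\mathbf z)=\operatorname*{arg\,min}_{\mathbf u\in H}V_{\mathbf z}(\mathbf u).$$

Lemma 3 in the Appendix shows that $T(\mathbf z)$ is well defined for every $\mathbf z\in\mathbb R^{d+1}$. Finally, let $\boldsymbol\Sigma^*_{1,1}$ be the submatrix of $\boldsymbol\Sigma^*$ indexed by $\{0\}\cup B_1$.

**Theorem 1.** *Under (C1)–(C3), the function (2) has a global minimizer with probability tending to one, and*

*(a) $P(\hat{\boldsymbol\beta}_{B_2}=\mathbf 0)\to1$;*

*(b) $\sqrt n(\hat{\boldsymbol\alpha}-\boldsymbol\alpha^\circ)\xrightarrow{d}T(\mathbf Z)$, where $\mathbf Z\sim N(\mathbf 0,\boldsymbol\Sigma^*)$.*

*If $\lambda_1^*=\lambda_2^*=0$, the coordinates of this limit in $\{0\}\cup B_1$ have the distribution $N(\mathbf 0,\boldsymbol\Sigma_{1,1}^{*-1})$.*

Theorem 1 contains all of [11, Theorem 7]. Only the coordinates of $\mathbf Z$ in $\{0\}\cup B_1$ enter $V_{\mathbf Z}$, and their distribution is $N(\mathbf 0,\boldsymbol\Sigma^*_{1,1})$. Hence $V_{\mathbf Z}$ is the function $V$ of that paper, in which the irrelevant groups contribute empty sums. Conditions (C1) and (C2) are unchanged. In place of (C3), it is assumed in [11] that $\boldsymbol\Sigma(\boldsymbol\alpha^\circ)/n\to\boldsymbol\Sigma^*$ and that

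$$\boldsymbol\Sigma(\boldsymbol\alpha^\circ+\mathbf u/\sqrt n)-\boldsymbol\Sigma(\boldsymbol\alpha^\circ)\to\mathbf 0\quad\text{uniformly on bounded sets}. \tag{3}$$

These two assumptions imply (C3) by the triangle inequality.

The weaker condition matters in Poisson regression, for example. There, adding $1/\sqrt n$ to the intercept multiplies $\boldsymbol\Sigma$ by $e^{1/\sqrt n}$. This is a change of order $\sqrt n$, so (3) fails. In contrast, (C3) holds whenever $\boldsymbol\Sigma(\boldsymbol\alpha^\circ)/n\to\boldsymbol\Sigma^*$ and $\max_i\|\mathbf X_i\|=o(\sqrt n)$.

## 3. REDUCTION TO THE SCORE

### 3.1 An exact decomposition

We regard the covariates as fixed until the last paragraph of the Appendix. Write $h_i=\mathbf W_i^\top\mathbf u/\sqrt n$ and define

$$\begin{aligned}
\mathbf Z_n&=n^{-1/2}\sum_{i=1}^n\{Y_i-b'(\theta_i)\}\mathbf W_i,\\
K_n(\mathbf u)&=\sum_{i=1}^n\{b(\theta_i+h_i)-b(\theta_i)-b'(\theta_i)h_i\},\\
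G_n(\mathbf u)&=\sum_{j:s_j>0}\mu_j\{\|\boldsymbol\beta^\circ_{A_j}+\mathbf u_{A_j}/\sqrt n\|^{q_j}-s_j^{q_j}\},\\
R_n(\mathbf u)&=n^{-\gamma/2}\lambda_2\sum_{j:s_j=0}c_j\|\mathbf u_{A_j}\|^\gamma .
\end{aligned}$$

These are the score, the nonlinear part of the loss, and the changes in the penalty on the relevant and irrelevant groups. For $\mathbf z,\mathbf u\in\mathbb R^{d+1}$, let

$$F_{n,\mathbf z}(\mathbf u)=-\mathbf u^\top\mathbf z+K_n(\mathbf u)+G_n(\mathbf u)+R_n(\mathbf u).$$

By (C1), every irrelevant group belongs to $\mathcal J_2$. Substitution in (2) therefore gives the identity

$$\ell(\boldsymbol\alpha^\circ+\mathbf u/\sqrt n)-\ell(\boldsymbol\alpha^\circ)=F_{n,\mathbf Z_n}(\mathbf u). \tag{4}$$

### 3.2 A deterministic oracle property

The functions $F_{n,\mathbf z}$ are not random. The next result locates all of their global minimizers.

**Theorem 2.** *Assume (C1)–(C3) and fix $M>0$. There are an integer $N$ and numbers $\varepsilon_n\to0$ such that, whenever $n\ge N$ and $\|\mathbf z\|\le M$, the function $F_{n,\mathbf z}$ attains its minimum and every global minimizer $\hat{\mathbf u}$ satisfies*

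$$\hat{\mathbf u}_{B_2}=\mathbf 0\qquad\text{and}\qquad\|\hat{\mathbf u}-T(\mathbf z)\|\le\varepsilon_n .$$

To deduce Theorem 1, we need only the limiting distribution of $\mathbf Z_n$. This requires no further estimate, because $K_n$ is exactly the cumulant generating function of $\mathbf Z_n$.

## 4. DISCUSSION

The proof is short because the convergence of $K_n$ to $K$ serves every purpose. It confines the minimizers to a ball, bounds the cost of deleting a group, identifies the limiting objective function, and gives the normal limit of the score. In particular, no preliminary consistency result is needed. The proof of [11, Lemma 8] uses a quadratic expansion at the estimator before the estimator is known to lie in the shrinking neighborhoods covered by (3). Our first comparison uses $K_n\to K$ only on one fixed sphere, and convexity covers everything outside it.

The argument also shows what happens when the prior information is wrong. An irrelevant group in $\mathcal J_1$ contributes $\mu_j\|\mathbf u_{A_j}\|^2/n$ to (4). This term is nonnegative and tends to zero uniformly on bounded sets, so it can be included in $G_n$ without affecting Lemma 3. Thus both theorems hold without (C1), provided that $B_2$ and $R_n$ are formed from the irrelevant groups in $\mathcal J_2$ only, and $B_1$ is the complement of $B_2$. A wrongly included group behaves in the limit as if it were unpenalized.

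Like the original theorem, our results concern global minimizers in a fixed dimension. They do not address a growing number of predictors, or the local minimizers that an algorithm may return.

## APPENDIX

### Proof of Theorem 2

We first record the elementary properties of the functions involved. Fix $\kappa>0$ such that $K(\mathbf u)\ge\kappa\|\mathbf u\|^2$ for all $\mathbf u$.

**Lemma 3.** *Assume (C2) and (C3).*

*(i) $K_n$ is convex, and $K_n\to K$ and $\nabla K_n\to\nabla K$ uniformly on bounded sets.*

*(ii) $G_n\to G$ uniformly on bounded sets. There is a constant $C\ge0$ such that $G_n(\mathbf u)\ge-C\|\mathbf u\|$ for all $n$ and $\mathbf u$.*

*(iii) $V_{\mathbf z}$ has a unique minimizer $T(\mathbf z)$ on $H$, the map $T$ is continuous, and*

$$\kappa\|\mathbf u-T(\mathbf z)\|^2\le2\{V_{\mathbf z}(\mathbf u)-V_{\mathbf z}(T(\mathbf z))\},\qquad\mathbf u\in H. \tag{A.1}$$

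*Proof.* (i) Both $K_n$ and $\nabla K_n$ vanish at $\mathbf 0$. The Hessian $\nabla^2K_n(\mathbf u)=\boldsymbol\Sigma(\boldsymbol\alpha^\circ+\mathbf u/\sqrt n)/n$ is positive semidefinite, and it tends to $\boldsymbol\Sigma^*$ uniformly on bounded sets by (C3). Integrating along segments from $\mathbf 0$ gives both limits.

(ii) Fix a relevant group and put $t=\|\boldsymbol\beta^\circ_{A_j}+\mathbf u_{A_j}/\sqrt n\|$. For $\mathbf u$ in a bounded set and $n$ large, no nonzero coefficient changes sign, so $t=s_j+D_j(\mathbf u)/\sqrt n$ exactly. The uniform convergence follows because $x^{q_j}$ is differentiable at $s_j>0$ and $\mu_j/\sqrt n\to\mu_j^*$.

For the lower bound, note that $x^q-1\ge-2|x-1|$ when $x\ge0$ and $0<q\le2$. This is clear for $x\ge1$, and for $x\le1$ we have $x^q\ge x^2\ge2x-1$. Take $x=t/s_j$. Since $|t-s_j|\le\|\mathbf u\|/\sqrt n$ for every $\mathbf u$,

$$\mu_j(t^{q_j}-s_j^{q_j})\ge-2(\mu_j/\sqrt n)\,s_j^{q_j-1}\|\mathbf u\|.$$

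The factors $\mu_j/\sqrt n$ are bounded, so summing over the relevant groups gives $C$.

(iii) By (ii),

$$V_{\mathbf z}(\mathbf u)\ge\kappa\|\mathbf u\|^2-(\|\mathbf z\|+C)\|\mathbf u\|, \tag{A.2}$$

so the continuous function $V_{\mathbf z}$ has a minimizer $\mathbf v$ on $H$. Each $D_j$ is convex, and hence so is $G$. As $K$ is quadratic, for $\mathbf u\in H$ we get

$$V_{\mathbf z}(\mathbf v)\le V_{\mathbf z}\Big(\frac{\mathbf u+\mathbf v}{2}\Big)\le\tfrac12V_{\mathbf z}(\mathbf u)+\tfrac12V_{\mathbf z}(\mathbf v)-\tfrac14K(\mathbf u-\mathbf v).$$

This gives uniqueness and (A.1). If $\mathbf v'=T(\mathbf z')$, then $V_{\mathbf z'}(\mathbf v')\le V_{\mathbf z'}(\mathbf v)$, which can be rewritten as

$$V_{\mathbf z}(\mathbf v')-V_{\mathbf z}(\mathbf v)\le(\mathbf v'-\mathbf v)^\top(\mathbf z'-\mathbf z).$$

By (A.1), it follows that $\|\mathbf v'-\mathbf v\|\le2\|\mathbf z'-\mathbf z\|/\kappa$. □

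We now prove Theorem 2. Fix $r>(M+C)/\kappa$ and let $U=\{\mathbf u:\|\mathbf u\|\le r\}$. Below, $\|\mathbf z\|\le M$, and none of the thresholds for $n$ depends on $\mathbf z$.

*Step 1: comparison with the origin.* On the sphere $\|\mathbf u\|=r$ we have $K\ge\kappa r^2>(M+C)r$. By Lemma 3(i), also $K_n>(M+C)r$ on this sphere for large $n$. Since $K_n$ is convex and $K_n(\mathbf 0)=0$, every $\mathbf u$ with $\|\mathbf u\|\ge r$ then satisfies

$$K_n(\mathbf u)\ge\frac{\|\mathbf u\|}{r}K_n\Big(\frac{r\mathbf u}{\|\mathbf u\|}\Big)>(M+C)\|\mathbf u\|.$$

By Lemma 3(ii) and $R_n\ge0$, such a point has $F_{n,\mathbf z}(\mathbf u)>0=F_{n,\mathbf z}(\mathbf 0)$. Thus the continuous function $F_{n,\mathbf z}$ attains its minimum, and every global minimizer $\hat{\mathbf u}$ lies in $U$. Likewise, (A.2) and $V_{\mathbf z}(\mathbf 0)=0$ give $T(\mathbf z)\in U$.

*Step 2: comparison with one group deleted.* By Lemma 3(i), for large $n$ the function $-\mathbf u^\top\mathbf z+K_n(\mathbf u)$ has a Lipschitz constant $\Lambda$ on $U$ that does not depend on $n$ or $\mathbf z$. Suppose that $t=\|\hat{\mathbf u}_{A_j}\|>0$ for an irrelevant group. Setting this block to zero keeps the point in $U$, leaves $G_n$ unchanged, and lowers $R_n$ by $n^{-\gamma/2}\lambda_2c_jt^\gamma$. Since $\hat{\mathbf u}$ is a minimizer, this saving is at most $\Lambda t$. Therefore

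$$n^{-\gamma/2}\lambda_2c_j\le\Lambda t^{1-\gamma}\le\Lambda r^{1-\gamma},$$

which contradicts (C2) for large $n$. Hence $\hat{\mathbf u}\in H$.

*Step 3: comparison with $T(\mathbf z)$.* The term $R_n$ vanishes on $H$. On $H\cap U$, Lemma 3 thus gives

$$|F_{n,\mathbf z}-V_{\mathbf z}|\le\eta_n:=\sup_U|K_n+G_n-K-G|\to0 .$$

Both $\hat{\mathbf u}$ and $T(\mathbf z)$ lie in $H\cap U$, and $F_{n,\mathbf z}(\hat{\mathbf u})\le F_{n,\mathbf z}(T(\mathbf z))$. It follows that $V_{\mathbf z}(\hat{\mathbf u})-V_{\mathbf z}(T(\mathbf z))\le2\eta_n$. By (A.1), Theorem 2 holds with $\varepsilon_n=2\sqrt{\eta_n/\kappa}$. □

### Proof of Theorem 1

We use the continuity theorem of Curtiss [2]: if real random variables satisfy $Ee^{t\xi_n}\to Ee^{t\xi}<\infty$ for all $t$ in a neighborhood of zero, then $\xi_n\xrightarrow{d}\xi$.

By (1), $Ee^{hY_i}=\exp\{b(\theta_i+h)-b(\theta_i)\}$. Independence and Lemma 3(i) then give, for every $\mathbf u$,

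$$E\exp(\mathbf u^\top\mathbf Z_n)=\exp K_n(\mathbf u)\to\exp K(\mathbf u)=E\exp(\mathbf u^\top\mathbf Z).$$

So $\mathbf u^\top\mathbf Z_n\xrightarrow{d}\mathbf u^\top\mathbf Z$ for every $\mathbf u$, and $\mathbf Z_n\xrightarrow{d}\mathbf Z$ by the Cramér-Wold device.

In particular, $\limsup_nP(\|\mathbf Z_n\|>M)\to0$ as $M\to\infty$. On the event $\|\mathbf Z_n\|\le M$, identity (4) lets us apply Theorem 2 with $\mathbf z=\mathbf Z_n$. Letting first $n$ and then $M$ tend to infinity yields the existence statement, part (a), and

$$\sqrt n(\hat{\boldsymbol\alpha}-\boldsymbol\alpha^\circ)=T(\mathbf Z_n)+o_P(1).$$

Since $T$ is continuous, $T(\mathbf Z_n)\xrightarrow{d}T(\mathbf Z)$, and Slutsky's lemma gives part (b). If $\lambda_1^*=\lambda_2^*=0$, then $G=0$. The coordinates of $T(\mathbf Z)$ in $\{0\}\cup B_1$ are then $\boldsymbol\Sigma_{1,1}^{*-1}\mathbf Z_{\{0\}\cup B_1}\sim N(\mathbf 0,\boldsymbol\Sigma_{1,1}^{*-1})$.

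Finally, suppose that the covariates are random and (C3) holds in probability. By a diagonal argument over balls of integer radius, every subsequence has a further subsequence along which (C3) holds almost surely. Along the latter, the proof above applies conditionally on the covariates. The limits do not depend on the covariates, so bounded convergence removes the conditioning. As the first subsequence was arbitrary, the conclusions hold along the whole sequence. □
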